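\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\sdim}{\mathrm{sdim}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pay}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Multicalibration\\ for Every Group Family}
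\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the sample complexity of multicalibration separately for each group family. For every family $G$ of binary groups that includes the whole population, the number of i.i.d.\ samples needed to learn a randomized predictor with multicalibration error $\eps$, measured by Expected Calibration Error, is
\[
\widetilde\Theta\!\left(\frac{\VC(G)+\sdim_\eps(G)}{\eps^2}\right).
\]
Here $\sdim_\eps(G)$ is a new combinatorial parameter, the \emph{staircase dimension}. The hidden factors are polylogarithmic in $1/\eps$ and do not depend on $G$. Up to such factors, the staircase dimension is also the number of distinct values that a multicalibrated predictor may need when the distribution is known.

Our lower bound loses only a constant factor, which lets us sharpen the worst-case $\widetilde\Theta(\eps^{-3})$ bound of Collina, Lu, Noarov and Roth. With $M\ge C\log^3(1/\eps)$ groups, the minimax sample complexity is $\Theta(\eps^{-3}+\eps^{-2}\log M)$. We also show that the transition from exponent $2$ to exponent $3$ takes place at $M=\Theta(\log(1/\eps))$.
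\end{abstract}

\section{Introduction}

\paragraph{Batch multicalibration.}
Multicalibration \cite{HKRR} asks that predictions be unbiased conditional on their own value, within each member of a family $G$ of groups. Let $Q$ be a randomized predictor that outputs $v$ on context $x$ with probability $Q_x(v)$. Under a distribution $P$ of context--outcome pairs $(X,Y)$, its error in the Expected Calibration Error (ECE) metric is
\begin{equation}\label{eq:mc}
\MC_P(Q;G):=\sup_{g\in G}\sum_v\bigl|\E[g(X)\,Q_X(v)\,(Y-v)]\bigr|.
\end{equation}
We write $\SC(G,\eps)$ for the number of samples from an unknown $P$ that a learner needs to make this error at most $\eps$.

\paragraph{Prior work on sample complexity.}
Collina, Lu, Noarov and Roth \cite{CLNR} showed that the hardest families of size $\mathrm{poly}(1/\eps)$ have sample complexity $\widetilde\Theta(\eps^{-3})$. Their lower bound uses a specially built family of $O(\log^4(1/\eps))$ groups, and their upper bound converts the online algorithm of \cite{NRRX}. The same exponent has since been obtained with deterministic predictors \cite{NR} and with oracle-efficient learners \cite{Oko}.

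These results concern the worst family. In an application the family is given, and it may be much easier: any fixed finite family needs only $O(\eps^{-2})$ samples. The VC dimension does not tell the two cases apart, since the hard family of \cite{CLNR} has VC dimension $O(\log\log(1/\eps))$. That paper ends by asking for the joint dependence on $\eps$ and $|G|$, and for statements in terms of structural parameters of $G$.

\paragraph{Our contributions.}
We address the general form of this question:
\begin{center}
\emph{Which property of a group family determines how many samples multicalibration takes?}
\end{center}
There are two obstructions. One is a large shattered set. The other is a long \emph{staircase}: an ordered list of contexts that linear combinations of groups can cut at every position, with a prescribed margin (Definition~\ref{def:staircase}). Our main technical result is that there is no third obstruction. Table~\ref{tab:rates} summarizes the bounds.

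\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Group family & Sample complexity & Reference\\
\hline
Every $G$ containing $\one$ & $\widetilde\Theta\bigl((\VC(G)+\sdim_\eps(G))\,\eps^{-2}\bigr)$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
\hline
Hardest of size $\mathrm{poly}(1/\eps)$ & $\widetilde\Theta(\eps^{-3})$ & \cite{CLNR}\\
Hardest of size $M\ge C\log^3(1/\eps)$ & $\Theta(\eps^{-3}+\eps^{-2}\log M)$ & Theorem~\ref{thm:budget}\\
Hardest of size $C_\alpha\log(1/\eps)$ & $\Omega_\alpha(\eps^{-3+\alpha})$ & Theorem~\ref{thm:budget}\\
Hardest of size $M\le\frac12\log_2(1/\eps)$ & $\Theta(2^M\eps^{-2})$ & Theorem~\ref{thm:budget}\\
\hline
\end{tabular}
\caption{Sample complexity of mean multicalibration in ECE, for randomized predictors.}
\label{tab:rates}
\end{table}

\subsection{Our Results}

Let $G$ contain the constant group $\one$, so that multicalibration includes marginal calibration, and let $d=\VC(G)$ be finite. If $d$ is infinite, no finite sample suffices.

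\begin{enumerate}
\item \textbf{A characterization for every family (Theorems~\ref{thm:lower} and~\ref{thm:upper}).}
With universal constants $c,C>0$,
\[
c\,\frac{d+\sdim_\eps(G)}{\eps^2}\;\le\;\SC(G,\eps)\;\le\;C\,\frac{d\log^4(1/\eps)+\sdim_\eps(G)\log^9(1/\eps)}{\eps^2}.
\]

\item \textbf{Samples and prediction values (Corollary~\ref{cor:values}).}
Let $\Val_\eps(G)$ be the least $s$ such that every distribution has an $\eps$-multicalibrated predictor with $s$ values. This quantity involves no sampling. We show that $\Val_\eps(G)=\widetilde\Theta(\sdim_\eps(G))$, so
\[
\SC(G,\eps)=\widetilde\Theta\bigl((d+\Val_\eps(G))/\eps^2\bigr).
\]
Any proof that coarse multicalibrated predictors exist for $G$ therefore yields a learner, and any example in which they do not exist yields a sample lower bound.

\item \textbf{Dependence on the number of groups (Theorem~\ref{thm:budget}).}
We determine the minimax sample complexity over families of size $M$ up to constant factors, both for $M\le\frac12\log_2(1/\eps)$ and for $M\ge C\log^3(1/\eps)$. It is $\eps^{-2-o(1)}$ if and only if $M=o(\log(1/\eps))$, and it is at least $\eps^{-3+o(1)}$ whenever $M=\omega(\log(1/\eps))$.
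\end{enumerate}
The upper bound is statistical. Our learner takes exponential time, and its output is randomized.

\subsection{Lower Bound Proof Overview}

We follow the outline of \cite{CLNR}: hide a codeword in small perturbations of a monotone regression function, decode it from a multicalibrated predictor, and apply Fano's inequality. Their decoding step shows that the predictions are close to the regression function. For a general staircase, the prediction error can be much larger than the perturbation, so we use a weaker fact. The groups force the prediction to \emph{identify the context} with high constant probability. Marginal calibration then reveals most bits of the codeword.

\subsection{Upper Bound Proof Overview}

Online multicalibration algorithms maintain a weighted combination $h$ of the constraints, which we call a \emph{test}. They answer it by randomizing between adjacent grid values, so that the test gains little whatever the outcome. This hedge needs a grid of about $1/\eps$ values, and each value costs $\eps^{-2}$ samples. We want to use only $s=\widetilde O(\sdim_\eps(G))$ values. Knowing that a good $s$-valued predictor exists is not enough, because the class of such predictors is too large for uniform convergence.

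\paragraph{Step 1: Paying for a coarse hedge.}
On a coarse grid, hedging at context $x$ has a cost $A_h(x)$ that may far exceed $\eps$. Given a guess $z$ of the outcome, we can tilt the hedge and earn a rebate $R_h(x,z)/4$. In exchange, the payoff acquires a term proportional to $e_h(x,z)(Y-z)$. Lemma~\ref{lem:response} arranges the tilt so that the \emph{exposure} $e_h$ is a Lipschitz function of the test.

\paragraph{Step 2: One small grid works for all tests.}
Proposition~\ref{prop:grid} finds a grid on which the rebate covers the cost on average, for every test at once. The grid is built by bisection. If many intervals of one length have to be bisected, then a random sub-mixture of the tests responsible is a long staircase.

\paragraph{Step 3: A pilot predictor supplies the guesses.}
We first learn a \emph{pilot} whose residual has at most a small positive correlation with every exposure. The pilot uses a fine grid and need not be calibrated. Since exposures are Lipschitz in tests that involve only $s$ values, chaining shows that $\widetilde O((s+d)/\eps^2)$ samples are enough (Proposition~\ref{prop:pilot}).

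\subsection{Additional Related Work}

\paragraph{Dimension-based bounds.}
Hu, Peale and Reingold \cite{HPR} and Hu and Peale \cite{HP} relate the sample complexity of multiaccuracy and multicalibration to metric entropy and fat-shattering dimensions. For multicalibration these bounds leave polynomial factors in $1/\eps$ open, and those factors are our subject. Shabat, Cohen and Mansour \cite{SCM} study uniform convergence of the error over a fixed class of predictors. The staircase dimension resembles the threshold dimension used in private learning \cite{ALMM}. It differs in allowing linear combinations of groups and in requiring a margin.

\paragraph{Other minimax results.}
Worst-case rates have also been studied for online multicalibration \cite{CLNRonline}, multilevel properties \cite{LBPK}, swap multicalibration \cite{Oko} and calibrated multiaccuracy \cite{GT,LNR}.

\paragraph{Borrowed techniques.}
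The word ``staircase'' and the coefficient norm in Definition~\ref{def:test} come from the hard instance of \cite{CLNR}. Hedging is the classical device of calibrated forecasting \cite{FV,FH}, and its use for batch multicalibration goes back to \cite{GJNPR}. The pilot is an outcome-indistinguishable predictor in the sense of \cite{DKRRY}. Its analysis combines Maurey's sampling argument \cite{Pis} with chaining.

\section{Preliminaries}

Throughout, $G\subseteq\{0,1\}^{\cX}$, and $P$ is a distribution on $\cX\times[0,1]$. For infinite $G$ we make the usual measurability assumptions of VC theory. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\eps$ is smaller than a universal constant. We write $t_+=\max\{t,0\}$.

\subsection{Predictors and sample complexity}

For a finite set $S\subset[0,1]$, an \emph{$S$-valued predictor} $Q$ assigns a distribution $Q_x$ on $S$ to each context $x$. A \emph{predictor} is an $S$-valued predictor for some finite $S$. Its error is given by \eqref{eq:mc}.

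\begin{definition}[Sample complexity and number of values]
$\SC(G,\eps)$ is the least $n$ for which some possibly randomized learner has the following guarantee for every $P$: given $n$ i.i.d.\ samples from $P$, it outputs a predictor $Q$ with $\MC_P(Q;G)\le\eps$ with probability at least $2/3$.

$\Val_\eps(G)$ is the least $s$ such that, for every $P$, some predictor with at most $s$ values has $\MC_P(Q;G)\le\eps$. The values may depend on $P$.
\end{definition}

\subsection{Tests and staircases}

\begin{definition}[Test]\label{def:test}
A \emph{test} on a finite index set $S$ is a list $h=(h_v)_{v\in S}$ of finite linear combinations
\[
h_v=\sum_{g\in G}\alpha_{g,v}\,g\qquad\text{with}\qquad\sum_{g\in G}\max_{v\in S}|\alpha_{g,v}|\le1.
\]
It is \emph{basic} if $h_v=\sigma_vg$ for a single $g\in G$ and signs $\sigma\in\{\pm1\}^S$.
\end{definition}

The tests on $S$ form the convex hull of the basic tests, and they satisfy $|h_v(x)|\le1$. Dropping, repeating or reordering entries of a test gives a test. So does a nonnegative combination of tests with total weight at most $1$.

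For an $S$-valued predictor $Q$ and any list $h=(h_v)_{v\in S}$ of bounded functions, define the \emph{payoff}
\[
\pay{h}{Q}_P:=\E\Bigl[\sum_{v\in S}Q_X(v)\,h_v(X)\,(Y-v)\Bigr].
\]
Choosing signs to remove the absolute values in \eqref{eq:mc} gives
\begin{equation}\label{eq:dual}
\MC_P(Q;G)=\sup_{h\text{ basic}}\pay{h}{Q}_P=\sup_{h\text{ a test}}\pay{h}{Q}_P.
\end{equation}

\begin{definition}[Staircase dimension]\label{def:staircase}
An \emph{$\eps$-staircase of length $K$} for $G$ consists of contexts $x_1,\dots,x_K$, levels $0\le u_1<\dots<u_K\le1$, and a test $(f_1,\dots,f_K)$ such that
\[
f_j(x_i)\,(u_i-u_j)\ge\eps\qquad\text{for all }i\ne j.
\]
The \emph{staircase dimension} $\sdim_\eps(G)$ is the largest such $K$.
\end{definition}

Thus $f_j$ is negative before position $j$ and positive after it, with a margin that may decay inversely with distance. Since $|f_j|\le1$, we have $1\le\sdim_\eps(G)\le1+1/\eps$. Enlarging $G$ cannot decrease the dimension.

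\begin{lemma}[Change of scale]\label{lem:scale}
For every integer $t\ge1$, $\ \sdim_{\eps/t}(G)\le t\cdot\sdim_\eps(G)$.
\end{lemma}

\begin{proof}
Take an $(\eps/t)$-staircase of length $K$. Some interval of length $1/t$ contains at least $K/t$ of its levels. Keep those positions and stretch the interval onto $[0,1]$. This multiplies each $u_i-u_j$ by $t$.
\end{proof}

\section{Lower Bounds}

\begin{theorem}[Lower bound for every family]\label{thm:lower}
If $\one\in G$, then
\[
\SC(G,\eps)\ge c\,\frac{\VC(G)+\sdim_\eps(G)}{\eps^2}\qquad\text{and}\qquad\Val_\eps(G)\ge c\cdot\sdim_\eps(G).
\]
\end{theorem}

\subsection{Approximate decoding has high sample complexity}

We begin with the standard information-theoretic step; see \cite[Chapter~2]{Tsy} for the three named results it uses. Write $\dist_H$ for Hamming distance.

\begin{lemma}[Decoding bound]\label{lem:fano}
Fix $k\ge1$ distinct contexts $x_i$, numbers $w_i\in[1/4,3/4]$, and $\eta\in(0,1/8]$. For $\theta\in\{0,1\}^k$, let $P_\theta$ draw $X$ uniformly from these contexts and, given $X=x_i$, draw $Y\sim\mathrm{Ber}(w_i+\eta\theta_i)$. Suppose that $\dist_H(\theta,\theta')<k/8$ whenever some predictor has error at most $\eps$ under both $P_\theta$ and $P_{\theta'}$. Then $\SC(G,\eps)\ge ck/\eta^2$.
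\end{lemma}

\begin{proof}
All means lie in $[1/4,7/8]$, and $D_{\mathrm{KL}}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. Hence $D_{\mathrm{KL}}(P_\theta^n\|P_{\theta'}^n)\le10n\eta^2$. If $\Theta\subseteq\{0,1\}^k$ has pairwise distances at least $k/8$, a successful learner identifies each $\theta\in\Theta$ with probability at least $2/3$.

For $k\ge48$, the Gilbert--Varshamov bound gives such a set with $|\Theta|\ge2^{k/8}$, and Fano's inequality gives $10n\eta^2\ge(k/12-1)\ln2\ge(k/16)\ln 2$. For $k<48$, take the two constant vectors. Their sample distributions have total variation distance at least $1/3$, so Pinsker's inequality gives $10n\eta^2\ge2/9$.
\end{proof}

\subsection{The hard instance}

The levels of a staircase may be very unevenly spaced. We first correct this.

\begin{lemma}[Even spacing]\label{lem:spacing}
Let $(x_i,u_i,f_i)_{i\le K}$ be a $\Delta$-staircase with $K\ge8$. There are $w_1<\dots<w_K$ in $[1/4,3/4]$ and a set $I\subseteq\{2,\dots,K-1\}$ of at least $K/4$ indices of the same parity such that:
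\begin{enumerate}
\item[(a)] $f_j(x_i)(w_i-w_j)\ge\Delta/4$ for all $i\ne j$;
\item[(b)] $|w_k-w_i|\ge1/(2K)$ and $x_k\ne x_i$ for all distinct $i,k\in I$;
\item[(c)] $|w_{i\pm1}-w_i|\le4/K$ for all $i\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $w_i:=\frac14+\frac14(u_i+i/K)$, which gives (a). The gaps $w_{i+1}-w_i$ are at least $1/(4K)$ and sum to at most $1/2$, so at most $K/8$ of them exceed $4/K$. At least $K-2-K/4\ge K/2$ interior indices therefore satisfy (c). Let $I$ be the larger parity class among them. For $i<k$ in $I$ we have $k\ge i+2$. This gives the distance bound in (b), and also $f_{i+1}(x_i)<0<f_{i+1}(x_k)$, so $x_i\ne x_k$.
\end{proof}

Put $\Delta:=3200\eps$ and $K:=\sdim_\Delta(G)$, and suppose that $K\ge8$. Apply Lemma~\ref{lem:spacing} to a longest $\Delta$-staircase. Set $\eta:=\Delta/16$; since $K\le2/\Delta$, we have $\eta\le1/(8K)$. For $\theta\in\{0,1\}^I$, let $P_\theta$ be the distribution of Lemma~\ref{lem:fano} on $(x_i)_{i\in I}$, with means $\mu_i:=w_i+\eta\theta_i$. By (b), these means are increasing and satisfy
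\begin{equation}\label{eq:means}
|\mu_k-\mu_i|\ge\tfrac12|w_k-w_i|\qquad(i,k\in I).
\end{equation}

\subsection{Multicalibration implies approximate decoding}

Fix $\theta$. For $v\in[0,1]$, let $i(v)\in I$ be an index whose mean is nearest to $v$.

\begin{proposition}[The prediction identifies the context]\label{prop:identify}
For every predictor $Q$, with $V\sim Q_X$ under $P_\theta$,
\[
\Pbb\bigl(X\ne x_{i(V)}\bigr)\le\frac{144}{\Delta}\,\MC_{P_\theta}(Q;G).
\]
\end{proposition}

\begin{proof}
Fix a prediction value $v$ and write $i=i(v)$. Let $j:=i+1$ if $v\ge\mu_i$, and $j:=i-1$ otherwise. Setting $h_v:=f_j$ for each $v$ defines a test. The choice of $j$ gives $h_v(x_i)(\mu_i-v)\ge0$.

Now let $k\in I\setminus\{i\}$. Both $k-j$ and $\mu_k-v$ have the sign of $k-i$. Since $\mu_i$ is nearest to $v$, \eqref{eq:means} gives
\[
|\mu_k-v|\ge\tfrac12|\mu_k-\mu_i|\ge\tfrac14|w_k-w_i|.
\]
Parts (b) and (c) of Lemma~\ref{lem:spacing} give $|w_k-w_j|\le|w_k-w_i|+4/K\le9|w_k-w_i|$. By (a),
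\[
h_v(x_k)(\mu_k-v)\ge\frac\Delta4\cdot\frac{|\mu_k-v|}{|w_k-w_j|}\ge\frac{\Delta}{144}.
\]
So $\pay{h}{Q}_{P_\theta}\ge\frac{\Delta}{144}\Pbb(X\ne x_{i(V)})$, and \eqref{eq:dual} completes the proof.
\end{proof}

\begin{proposition}[Approximate decoding]\label{prop:decode}
If $Q$ has error at most $\eps$ under both $P_\theta$ and $P_{\theta'}$, then $\dist_H(\theta,\theta')\le|I|/10$.
\end{proposition}

\begin{proof}
Subtracting the biases on the group $\one$ under the two distributions gives
\[
\frac{\eta}{|I|}\sum_v\Bigl|\sum_{k\in I}Q_{x_k}(v)(\theta_k-\theta'_k)\Bigr|\le2\eps.
\]
Separate the term $k=i(v)$ from the others. Each absolute value is then at least
\[
\sum_{k\in I}Q_{x_k}(v)|\theta_k-\theta_k'|-2\sum_{k\ne i(v)}Q_{x_k}(v).
\]
Summing over $v$ and applying Proposition~\ref{prop:identify},
\[
\frac{\dist_H(\theta,\theta')}{|I|}\le\frac{2\eps}{\eta}+\frac{288\eps}{\Delta}=\frac{320\eps}{\Delta}=\frac1{10}.\qedhere
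\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
By Lemma~\ref{lem:scale}, $K\ge\sdim_\eps(G)/3200$. Suppose that $K\ge8$. Proposition~\ref{prop:decode} and Lemma~\ref{lem:fano} give $\SC(G,\eps)\ge cK/\eps^2$. By Proposition~\ref{prop:identify}, a predictor with error at most $\eps$ has $\Pbb(X=x_{i(V)})\ge1/2$. Since $X$ is uniform, it must use at least $|I|/2\ge K/8$ values.

If $K<8$, we only need $\Val_\eps(G)\ge1$ and $\SC(G,\eps)\ge c/\eps^2$. The latter is Lemma~\ref{lem:fano} with $k=1$ and $\eta=3\eps$, because the group $\one$ forces $|\E V-\E Y|\le\eps$.

Finally, let $x_1,\dots,x_k$ be shattered by $G$, and take $w_i=1/2$ and $\eta=40\eps$. If one predictor has error at most $\eps$ under both $P_\theta$ and $P_{\theta'}$, then $\frac\eta k|\sum_ig(x_i)(\theta_i-\theta_i')|\le2\eps$ for every $g\in G$. By shattering, some $g$ makes the absolute value at least $\dist_H(\theta,\theta')/2$. Hence $\dist_H(\theta,\theta')\le k/10$, and Lemma~\ref{lem:fano} gives $\SC(G,\eps)\ge ck/\eps^2$.
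\end{proof}

\section{Upper Bounds}

In this section $L:=\lceil\log_2(1/\eps)\rceil$, $N:=2^L$, and $\Lambda:=\{0,1/N,\dots,1\}$. A \emph{grid} is a subset of $\Lambda$ that contains $0$ and $1$.

\begin{theorem}[Upper bound for every family]\label{thm:upper}
Let $G$ have finite VC dimension $d$. There is a learner that uses
\[
O\!\left(\frac{dL^4+\sdim_\eps(G)\,L^9}{\eps^2}\right)
\]
samples and outputs a predictor $Q$ with $O(\sdim_\eps(G)L^5)$ values such that, for every $P$, we have $\MC_P(Q;G)\le\eps$ with probability at least $2/3$. The implied constants are universal.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives the second form of the characterization.

\begin{corollary}[Samples and prediction values]\label{cor:values}
If $\one\in G$ and $d=\VC(G)<\infty$, then $\Val_\eps(G)=\widetilde\Theta(\sdim_\eps(G))$ and $\SC(G,\eps)=\widetilde\Theta((d+\Val_\eps(G))/\eps^2)$.
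\end{corollary}

We assume until Section~\ref{sec:assemble} that $G$ is finite. All the functions we use then depend on a context only through its finitely many membership patterns, so choices made context by context are measurable.

\subsection{The online-to-batch reduction}

The following reduction is standard. We need a version in which different constraints are met to different accuracies, so we use multiplicative weights with one learning rate per constraint, as in \cite{GSE}.

\begin{lemma}[From responses to a predictor]\label{lem:otb}
Let $S\subset[0,1]$ be finite, and let $\Psi$ be a finite family of lists $\psi=(\psi_v)_{v\in S}$ of functions $\cX\to[-1,1]$. Fix numbers $c_\psi\ge1$ with $\sum_\psi e^{-c_\psi}\le1$, a number $\beta\in[0,1]$, and a map $h\mapsto Q^h$ from the convex hull of $\Psi$ to $S$-valued predictors. There is a procedure that turns $n$ samples into an $S$-valued predictor $\bar Q$ and has the following guarantee. If
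\begin{equation}\label{eq:respond}
\pay{h}{Q^h}_P\le\beta\qquad\text{for every $h$ in the convex hull of $\Psi$},
\end{equation}
then with probability at least $0.95$,
\[
\pay{\psi}{\bar Q}_P\le\beta+C\sqrt{c_\psi/n}\qquad\text{for every }\psi\in\Psi.
\]
If $S=\{0,\tau,2\tau,\dots,1\}$, there is a map that satisfies \eqref{eq:respond} with $\beta=\tau$ for every $P$.
\end{lemma}

\begin{proof}
Let $\eta_\psi:=\frac14\min\{1,\sqrt{c_\psi/n}\}$ and $W_{0,\psi}:=e^{-c_\psi}$. In round $t$, let $h^t$ be the average of $\Psi$ with weights proportional to $\eta_\psi W_{t-1,\psi}$, and let $Q^t:=Q^{h^t}$. On seeing $(X_t,Y_t)$, set
\[
\ell_{t,\psi}:=\sum_vQ^t_{X_t}(v)\psi_v(X_t)(Y_t-v),\qquad W_{t,\psi}:=W_{t-1,\psi}\bigl(1+\eta_\psi(\ell_{t,\psi}-\beta)\bigr).
\]
Output $\bar Q:=\frac1n\sum_tQ^t$.

By \eqref{eq:respond}, $\sum_\psi W_{t,\psi}$ is a nonnegative supermartingale. It starts at or below $1$, so it ends at or below $40$ with probability at least $39/40$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, on that event
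\[
\sum_{t}(\ell_{t,\psi}-\beta)\le\frac{c_\psi+\ln40}{\eta_\psi}+4\eta_\psi n\le C\sqrt{c_\psi n}
\]
for all $\psi$ with $c_\psi\le n$. For the other $\psi$ the conclusion is trivial. The conditional mean of $\ell_{t,\psi}$ is $\pay{\psi}{Q^t}_P$. By Azuma's inequality, $n\pay{\psi}{\bar Q}_P-\sum_t\ell_{t,\psi}$ exceeds $\sqrt{8n(c_\psi+\ln40)}$ with probability at most $e^{-c_\psi}/40$. A union bound proves the guarantee.

For the last claim, fix $h$ and $x$. For each $y\in[0,1]$, the nearest $v\in S$ has $h_v(x)(y-v)\le\tau$. The payoff is affine in $y$, so the minimax theorem gives a distribution $Q^h_x$ whose payoff is at most $\tau$ for all $y$.
\end{proof}

Taking $\Psi$ to be the basic tests on $\Lambda$ gives the usual worst-case bound
\begin{equation}\label{eq:worst}
\SC(G,\eps)=O\bigl(\eps^{-3}+\eps^{-2}\log|G|\bigr).
\end{equation}
Our task is to establish \eqref{eq:respond} on a much smaller grid.

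\subsection{Responding to a test on a coarse grid}

\begin{definition}[Envelope, cost, rebate and exposure]
Let $h$ be a test on a grid $S$. Its \emph{envelope} is
\[
\lambda_h(x,y):=\min_{v\in S}h_v(x)(y-v).
\]
For a guess $z\in[0,1]$, its \emph{cost} and \emph{rebate} are
\[
A_h(x):=\Bigl(\max_{y\in[0,1]}\lambda_h(x,y)\Bigr)_+,\qquad R_h(x,z):=\bigl(-\lambda_h(x,z)\bigr)_+,
\]
and its \emph{exposure} is
\[
e_h(x,z):=\max_{v\in S,\,v>z}\bigl(h_v(x)\bigr)_+-\max_{v\in S,\,v<z}\bigl(-h_v(x)\bigr)_+.
\]
An empty maximum is $0$.
\end{definition}

Directly from the definition,
\begin{equation}\label{eq:lip}
|e_h(x,z)|\le1\qquad\text{and}\qquad|e_h(x,z)-e_{h'}(x,z)|\le2\max_v|h_v(x)-h'_v(x)|.
\end{equation}

\begin{lemma}[Tilted hedge]\label{lem:response}
For every test $h$ on $S$ and every $(x,z)$, there is a distribution $q^h_{x,z}$ on $S$ such that for all $y\in[0,1]$,
\[
\sum_{v\in S}q^h_{x,z}(v)\,h_v(x)(y-v)\le A_h(x)-\tfrac14R_h(x,z)+\tfrac14e_h(x,z)(y-z).
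\]
\end{lemma}

\begin{proof}
We suppress $x$. Both sides are affine in $y$. By the minimax theorem, it suffices to bound $\lambda_h(y)$ by the right side for each $y$.

Write $e_h=e^+-e^-$ for the two maxima in the exposure. Let $R^+$ and $R^-$ be the maxima of $(h_v\cdot(v-z))_+$ over $v>z$ and over $v<z$. Then $R_h=\max\{R^+,R^-\}$. We claim that
\begin{equation}\label{eq:oneside}
\lambda_h(y)\le A_h-\tfrac12R^++\tfrac12e^+(y-z).
\end{equation}
If $e^+=0$, then $R^+=0$ and this holds by the definition of $A_h$. Otherwise, choose $v>z$ attaining $R^+$ and $v'>z$ attaining $e^+$. Note that $0<h_v\le e^+$. The lines indexed by $v$ and $v'$ give the first two of the bounds
\[
\lambda_h(y)\le h_v\cdot(y-z)-R^+,\qquad\lambda_h(y)\le e^+(y-z),\qquad\lambda_h(y)\le A_h.
\]
Combine them with weights $\frac12$, $\frac{e^+-h_v}{2e^+}$ and $\frac{h_v}{2e^+}$. Since $A_h\ge0$, this proves \eqref{eq:oneside}. Symmetrically, $\lambda_h(y)\le A_h-\frac12R^--\frac12e^-(y-z)$. Averaging the two inequalities proves the lemma.
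\end{proof}

The next two subsections control the expectations of $A_h-R_h/4$ and of the exposure term.

\subsection{A small grid that works for every test}

Fix an arbitrary joint distribution of a context $X$ and a guess $Z\in[0,1]$.

\begin{proposition}[Small grid]\label{prop:grid}
There is a grid $S$ with $|S|\le CL^5\,\sdim_\eps(G)$ such that every test $h$ on $S$ satisfies
\[
\E A_h(X)\le\tfrac14\E R_h(X,Z)+2\eps.
\]
\end{proposition}

For a closed interval $J$ of length $|J|$, define the cost that $h$ places on $J$ when the guess is nearby:
\[
a_h(J):=\E\Bigl[\Bigl(\max_{y\in J}\lambda_h(X,y)\Bigr)_+\,\one\{\dist(Z,J)\le8|J|\}\Bigr].
\]
The next lemma handles the intervals of one length. It is the only step of the upper bound that uses staircases.

\begin{lemma}[Few intervals need bisecting]\label{lem:packing}
Let $S$ be a grid, let $\cJ$ be a family of closed dyadic intervals of a common length $w$ with endpoints in $S$, and let $\delta\in(0,1]$. There is a subfamily $\cK\subseteq\cJ$ with $|\cK|\le C(L/\delta)^2\,\sdim_\eps(G)$ such that every test $h$ on $S$ satisfies
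\begin{equation}\label{eq:packing}
\sum_{J\in\cJ\setminus\cK}a_h(J)\le\delta\bigl(\E R_h(X,Z)+\eps\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Greedy selection.}
Let $H:=1+L$, so that $H\ge\sum_{k\le N}1/k$. Start with $\cK=\emptyset$. In step $r=1,2,\dots$, stop if \eqref{eq:packing} holds for all tests. Otherwise, take a test $h^r$ with
\[
T_r:=\sum_{J\in\cJ\setminus\cK}a_{h^r}(J)>\delta(b_r+\eps),\qquad\text{where }b_r:=\E R_{h^r}(X,Z).
\]
This sum has at most $N$ terms. For some $k_r\ge1$, its $k_r$ largest terms are each at least $T_r/(Hk_r)$, since otherwise the sum would be less than $T_r$. Add these $k_r$ intervals to $\cK$, and say that $r$ \emph{owns} them. The process ends because $\cJ$ is finite. It remains to bound $\kappa:=|\cK|=\sum_rk_r$, which we may assume is positive.

Give the $r$th test the weight $p_r:=\delta\eps k_r/(\kappa T_r)$. Since $T_r>\delta\eps$ and $T_r>\delta b_r$,
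\begin{equation}\label{eq:weights}
\sum_rp_r\le1,\qquad\sum_rp_rb_r\le\eps,\qquad p_r\,a_{h^r}(J)\ge\frac{\delta\eps}{H\kappa}\quad\text{if $r$ owns $J$}.
\end{equation}

\emph{Random thinning.}
We would like to add these tests, but one test's rebate can cancel another's cost. To limit this, retain each $r$ independently with probability $\rho:=\delta/(144H)$, and form the test
\[
h:=\sum_{r\text{ retained}}p_rh^r.
\]
For $J\in\cK$ with owner $r$, define the interference from the other tests and its local average:
\[
D_J(x,z):=\sum_{r'\ne r\text{ retained}}p_{r'}R_{h^{r'}}(x,z),\qquad
F_J:=\E_{X,Z}\bigl[(D_J(X,Z)+\rho\eps)\,\one\{\dist(Z,J)\le8w\}\bigr].
\]
Call $J$ \emph{good} if its owner is retained and $F_J<\delta\eps/(2H\kappa)$.

Each $z$ lies within distance $8w$ of at most $18$ intervals of $\cJ$. By \eqref{eq:weights}, the expectation of $\sum_{J\in\cK}F_J$ over the thinning is therefore at most $18(\rho\eps+\rho\eps)=36\rho\eps$. By Markov's inequality, the expected number of intervals with $F_J\ge\delta\eps/(2H\kappa)$ is at most $72\rho H\kappa/\delta=\kappa/2$. Moreover, $F_J$ is independent of whether the owner of $J$ is retained. So the expected number of good intervals is at least $\rho\kappa/2$. Fix an outcome with at least this many.

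\emph{Extracting a staircase.}
Let $J$ be good, with owner $r$. By \eqref{eq:weights}, $p_ra_{h^r}(J)>2F_J$. Comparing the two integrands, we find a context $x_J$, a guess $z_J$ within distance $8w$ of $J$, and a point $y_J\in J$ such that
\begin{equation}\label{eq:witness}
\tfrac12p_r\lambda_{h^r}(x_J,y_J)>D_J(x_J,z_J)+\rho\eps.
\end{equation}
In particular, $\lambda_{h^r}(x_J,y_J)>0$. Let $u_J\in S$ be the left endpoint of $J$. Keep only the good intervals for which $u_J/w$ lies in the most common residue class modulo $20$. At least $\rho\kappa/40$ intervals remain.

Take two distinct remaining intervals $J,J'$. Let $r$ own $J$, and put $v:=u_{J'}$. We have $|u_J-v|\ge20w$ and $|y_J-v|\ge19w$, while $z_J$ is within $9w$ of both $u_J$ and $y_J$. Hence
\[
\frac{z_J-v}{y_J-v}\ge\frac12\qquad\text{and}\qquad\frac{u_J-v}{z_J-v}\ge\frac12.
\]
The first ratio gives $h^r_v(x_J)(z_J-v)\ge\frac12\lambda_{h^r}(x_J,y_J)$. Every other test satisfies $h^{r'}_v(x_J)(z_J-v)\ge-R_{h^{r'}}(x_J,z_J)$. Summing over the retained tests with their weights and using \eqref{eq:witness}, we get $h_v(x_J)(z_J-v)>\rho\eps$. The second ratio now gives
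\[
h_{u_{J'}}(x_J)\,(u_J-u_{J'})\ge\rho\eps/2.
\]
So the contexts $x_J$, levels $u_J$ and functions $h_{u_J}$ form a $(\rho\eps/2)$-staircase. By Lemma~\ref{lem:scale},
\[
\rho\kappa/40\le\sdim_{\rho\eps/2}(G)\le\lceil2/\rho\rceil\,\sdim_\eps(G).
\]
Thus $\kappa\le120\rho^{-2}\,\sdim_\eps(G)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Start with $\cJ_0:=\{[0,1]\}$, and let $S_k$ denote the set of endpoints of the intervals in $\cJ_0,\dots,\cJ_k$. For $k=0,\dots,L-1$, apply Lemma~\ref{lem:packing} to $S_k$ and $\cJ_k$ with $\delta:=1/(8L)$. Call the resulting subfamily $\cK_k$, and let $\cJ_{k+1}$ consist of the halves of its intervals. The grid $S:=S_L$ has size $2+\sum_k|\cK_k|\le CL^5\,\sdim_\eps(G)$. The intervals of $\cJ_L$ and of the families $\cJ_k\setminus\cK_k$ tile $[0,1]$.

Fix a test $h$ on $S$ and a pair $(x,z)$ with $A_h(x)>0$. Let $y$ maximize $\lambda_h(x,\cdot)$, and let $J$ be a tile containing $y$. Each endpoint $v$ of $J$ satisfies $h_v(x)(y-v)\ge A_h(x)$. There are three cases.
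\begin{itemize}
\item If $J\in\cJ_L$, then $A_h(x)\le|J|\le\eps$.
\item If $\dist(z,J)>8|J|$, take the endpoint $v$ nearer to $z$. Then $(z-v)/(y-v)\le-8$, so $h_v(x)(z-v)\le-8A_h(x)$. Hence $A_h(x)\le R_h(x,z)/8$.
\item Otherwise, $J\in\cJ_k\setminus\cK_k$ for some $k<L$, and $A_h(x)$ equals the integrand of $a_h(J)$.
\end{itemize}
It follows that
\[
\E A_h(X)\le\eps+\tfrac18\E R_h(X,Z)+\sum_{k<L}\ \sum_{J\in\cJ_k\setminus\cK_k}a_h(J).
\]
Restricting $h$ to $S_k$ can only raise its envelope, which raises $a_h(J)$ and lowers $R_h$. So \eqref{eq:packing}, applied to the restriction, bounds the $k$th inner sum by $(\E R_h(X,Z)+\eps)/(8L)$. Summing over $k$ proves the proposition.
\end{proof}

\subsection{The pilot predictor}

For a predictor $\Pi$, let $(X,Y,Z)$ denote a draw $(X,Y)\sim P$ followed by a draw $Z\sim\Pi_X$.

\begin{proposition}[Pilot]\label{prop:pilot}
For every $s\ge2$, a learner with $n=O(L^3(sL+\log|G|)/\eps^2)$ samples can output a predictor $\Pi$ such that, with probability at least $0.95$,
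\[
\E\bigl[e_h(X,Z)(Y-Z)\bigr]\le\eps
\]
for every grid $S$ with $|S|\le s$ and every test $h$ on $S$.
\end{proposition}

\begin{proof}
Extend tests to $\Lambda$ by zeros, which does not change their exposures. Let $\mathcal B$ be the set of basic tests on grids of size at most $s$. Then $|\mathcal B|\le|G|(2N+3)^s=:e^B$, where $1\le B=O(sL+\log|G|)$.

\emph{The constraints.}
For a sequence $b^1,b^2,\dots$ in $\mathcal B$ and $0\le k\le2L$, let $h^{(k)}$ be the average of its first $4^k$ terms, and let $h^{(-1)}:=0$. Put $r_k:=C_0\sqrt L\,2^{-k}$ for a large constant $C_0$. Define
\[
\psi^{(k)}_z(x):=\mathrm{clip}_{[-1,1]}\!\left(\frac{e_{h^{(k)}}(x,z)-e_{h^{(k-1)}}(x,z)}{6r_k}\right),\qquad z\in\{0,N^{-2},2N^{-2},\dots,1\}.
\]
Let $\Psi$ contain these lists, for all $k$ and all sequences. At level $k$ there are at most $e^{4^kB}$ of them, so we may assign them $c_\psi:=2\cdot4^kB$. Lemma~\ref{lem:otb} with $\tau=N^{-2}$ gives a predictor $\Pi$ such that, with probability at least $0.95$,
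\begin{equation}\label{eq:levels}
\E\bigl[\psi^{(k)}_Z(X)(Y-Z)\bigr]\le N^{-2}+C\,2^k\sqrt{B/n}
\end{equation}
for all $k$ and all sequences. We work on this event.

\emph{Chaining.}
A test $h$ as in the statement is the mean of a distribution on $\mathcal B$. Draw $b^1,b^2,\dots$ independently from that distribution, and fix $x$. If $C_0$ is large enough, Hoeffding's inequality and a union bound show that, with probability at least $1-N^{-3}$,
\[
|h^{(k)}_v(x)-h_v(x)|\le r_k\qquad\text{for all }v\in\Lambda\text{ and }0\le k\le2L.
\]
When this holds, \eqref{eq:lip} shows that no clipping occurs at $x$. The sum $\sum_k6r_k\psi^{(k)}_z(x)$ then telescopes to $e_{h^{(2L)}}(x,z)$, which is within $2r_{2L}$ of $e_h(x,z)$. In all cases the sum has absolute value at most $12r_0$. Averaging over the sequence, we obtain for every $(x,z)$
\[
\Bigl|e_h(x,z)-\E_{b}\sum_{k=0}^{2L}6r_k\psi^{(k)}_z(x)\Bigr|\le2r_{2L}+\frac{1+12r_0}{N^3}\le\frac{C\sqrt L}{N^2}.
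\]
Combining this with \eqref{eq:levels} gives
\[
\E\bigl[e_h(X,Z)(Y-Z)\bigr]\le\frac{C\sqrt L}{N^2}+CL^{3/2}\sqrt{\frac Bn}.
\]
The first term is at most $\eps/2$ for small $\eps$, and so is the second for the stated $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:assemble}

\begin{proof}
We may replace $d$ by $\max\{d,1\}$. Let $s=O(L^5\,\sdim_\eps(G))$ be the size bound of Proposition~\ref{prop:grid}. The learner has four phases. Each uses its own sample of size $O(L^4(s+d)/\eps^2)$ and succeeds with probability at least $0.95$.

\emph{Phase 1: a finite subfamily.}
Symmetric differences of groups form a class of VC dimension $O(d)$. By the $\eps$-net theorem \cite{HW}, a sample of $O(dL/\eps)$ contexts meets every such difference of mass greater than $\eps$, with the required probability. Let $G'\subseteq G$ contain one group for each pattern that $G$ induces on this sample. Sauer's lemma gives $\log|G'|=O(dL)$. Each group in $G$ differs from one in $G'$ on mass at most $\eps$, so $\MC_P(Q;G)\le\MC_P(Q;G')+\eps$ for all $Q$. From now on, tests refer to $G'$. Note that $\sdim_\eps(G')\le\sdim_\eps(G)$.

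\emph{Phase 2: the pilot.}
Compute $\Pi$ by Proposition~\ref{prop:pilot}. For the analysis, let $S^*$ be the grid that Proposition~\ref{prop:grid} gives for the resulting law of $(X,Z)$. The learner does not know $S^*$.

\emph{Phase 3: one candidate for each grid.}
Let $S$ be a grid of size at most $s$. For a test $h$ on $S$, let $Q^h$ be the predictor that, on context $x$, draws $z\sim\Pi_x$ and then predicts $v\sim q^h_{x,z}$. Run the procedure of Lemma~\ref{lem:otb} with this map, with $\beta=3\eps$, with $\Psi$ the basic tests on $S$, and with $c_\psi=s+\ln|G'|$. Call the output $Q^{(S)}$. The same sample is used for all $S$.

For $S=S^*$, Lemma~\ref{lem:response} and Propositions~\ref{prop:grid} and~\ref{prop:pilot} show that every test satisfies
\[
\pay{h}{Q^h}_P\le\E\bigl[A_h(X)-\tfrac14R_h(X,Z)\bigr]+\tfrac14\E\bigl[e_h(X,Z)(Y-Z)\bigr]\le3\eps.
\]
This is condition \eqref{eq:respond}. The grid $S^*$ is determined before the sample of this phase is drawn, so Lemma~\ref{lem:otb} and \eqref{eq:dual} give $\MC_P(Q^{(S^*)};G')\le4\eps$.

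\emph{Phase 4: validation.}
There are at most $e^{O(sL+dL)}$ pairs of a candidate and a basic test on its grid. By Hoeffding's inequality, the last sample estimates all their payoffs to within $\eps$. Output the candidate whose largest estimated payoff is smallest. Its error is at most $6\eps$ on $G'$, and hence at most $7\eps$ on $G$.

All four phases succeed with probability at least $0.8$, and the output has at most $s$ values. Finally, run the learner with $\eps/7$ in place of $\eps$. By Lemma~\ref{lem:scale}, this changes the bounds only by a constant factor.
\end{proof}

\section{Consequences}

\subsection{Dependence on the number of groups}

Let $\SC_M(\eps)$ be the supremum of $\SC(G,\eps)$ over all context spaces and all families with $|G|\le M$.

\begin{theorem}[Joint dependence on $\eps$ and $M$]\label{thm:budget}\leavevmode
\begin{enumerate}
\item If $M\le\frac12\log_2(1/\eps)$, then $\SC_M(\eps)=\Theta(2^M\eps^{-2})$.
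\item For each $\alpha>0$ there is $C_\alpha$ such that $M\ge C_\alpha\log(1/\eps)$ implies $\SC_M(\eps)=\Omega_\alpha(\eps^{-3+\alpha})$.
\item If $M\ge C\log^3(1/\eps)$, then $\SC_M(\eps)=\Theta(\eps^{-3}+\eps^{-2}\log M)$.
\end{enumerate}
\end{theorem}

For the last two parts we subsample a Fourier representation, much as \cite{CLNRonline} subsample Walsh functions. The constructions of \cite{CLNR,CLNRonline} approximate thresholds uniformly, which loses a logarithm in the margin. A staircase needs a constant margin only near the cut, and we can provide that without the loss.

\begin{lemma}[A sharp staircase with few groups]\label{lem:block}
For every $k\ge1$, there are a family of $O(k^3)$ groups on $\{0,\dots,2^k-1\}$, including $\one$, and a test $(F_j)_{0\le j<2^k}$ such that $F_j(j)=0$ and
\[
\sgn(i-j)\,F_j(i)\ge\frac1{160}\left(\frac1{|i-j|}+\frac1k\right)\qquad(i\ne j).
\]
\end{lemma}

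\begin{proof}
An exponential random variable $\omega$ of rate $b$ has $\E\sin(t\omega)=bt/(b^2+t^2)$. Choose $b=1$ with probability $1/2$, and otherwise choose $b$ uniformly from $\{1,2,4,\dots,2^k\}$. For $1\le t<2^k$, one of these rates lies in $[t,2t]$. Hence
\[
\E\sin(t\omega)\ge\frac12\cdot\frac{t}{1+t^2}+\frac1{2(k+1)}\cdot\frac25\ge\frac1{4t}+\frac1{10k}.
\]
Draw an independent uniform phase $\phi\in[0,2\pi]$, and then signs $\xi(i)\in\{\pm1\}$ with conditional means $\sin(i\omega+\phi)$. Averaging over the phase gives
\[
\E[\xi(i)\cos(j\omega+\phi)]=\tfrac12\E\sin((i-j)\omega).
\]
Let $\widetilde F_j(i)$ be the average of $\xi(i)\cos(j\omega+\phi)$ over $O(k^3)$ independent copies of $(\omega,\phi,\xi)$. By Hoeffding's inequality and a union bound over the $4^k$ pairs, some outcome has every $\widetilde F_j(i)$ within $1/(80k)$ of its expectation. Fix it, and set $F_j:=\frac14(\widetilde F_j-\widetilde F_j(j)\one)$. Then $F_j(j)=0$, and for $i\ne j$,
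\[
\sgn(i-j)F_j(i)\ge\frac14\left(\frac1{8|i-j|}+\frac1{20k}-\frac2{80k}\right),
\]
which implies the stated bound.

Take as groups $\one$ and the functions $(1+\xi)/2$. In the coefficient norm of Definition~\ref{def:test}, the latter contribute at most $1/2$ in total, and $\one$ contributes at most $1/2$. So $(F_j)$ is a test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Each lower bound applies Theorem~\ref{thm:lower} to a staircase with contexts $i\in\{0,\dots,K-1\}$ and levels $u_i=i/K$.

\emph{Part 1.}
Let $K:=2^{M-1}$, and take as groups $\one$ and the binary digits of $i$. Then $f_j(i):=(i-j)/(2K)$ is a test, and $f_j(i)(u_i-u_j)\ge1/(2K^2)\ge\eps$ for $i\ne j$. For the upper bound, predict the empirical mean on each of the at most $2^M$ membership patterns, as in \cite{CLNR}. A pattern of mass $p$ contributes at most $\sqrt{2p/n}$ to the expected error, for a total of at most $\sqrt{2^{M+1}/n}$. Markov's inequality completes the proof.

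\emph{Part 2.}
Fix $k$ and put $\gamma:=1/(160k)$. Let $K:=2^{kr}$, and write $i$ in base $2^k$ with digits $i_1,\dots,i_r$, most significant first. Use the groups of Lemma~\ref{lem:block} on each digit, $O(rk^3)$ in all, and the test
\[
f_j(i):=\sum_{a=1}^r(\gamma/3)^aF_{j_a}(i_a).
\]
Suppose that $i$ and $j$ first differ in digit $a$. The earlier terms vanish. The $a$th term has the sign of $i-j$ and magnitude at least $\gamma(\gamma/3)^a$, and the later terms total at most half of that bound. Hence
\[
f_j(i)(u_i-u_j)\ge(\gamma/3)^{r+1}2^{-kr}.
\]
Take the largest $r$ for which the right side is at least $\eps$. Then $r=O(\log(1/\eps))$ and $K=\Omega_k(\eps^{-k/(k+\log_2(480k))})$. The fraction in the exponent tends to $1$ as $k\to\infty$.

\emph{Part 3.}
Let $K=2^k$ be the largest power of two that is at most $1/(160\eps)$. Lemma~\ref{lem:block} gives $F_j(i)(u_i-u_j)\ge1/(160K)\ge\eps$, so $\SC_M(\eps)\ge c\eps^{-3}$. The family of all subsets of $\lfloor\log_2M\rfloor$ points gives $\SC_M(\eps)\ge c\eps^{-2}\log M$. The upper bound is \eqref{eq:worst}.
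\end{proof}

\subsection{A gap between finite and infinite families}

We close with a short application of both directions of the characterization. Call a family \emph{hierarchical} if any two of its groups are nested or disjoint.

\begin{corollary}[No exponent between $2$ and $5/2$]
Fix a family $G$ containing $\one$. If $G$ is finite, then $\SC(G,\eps)=\Theta_G(\eps^{-2})$. If $G$ is infinite, then $\SC(G,\eps)=\Omega(\eps^{-5/2})$, and this is tight up to polylogarithmic factors when $G$ is hierarchical.
\end{corollary}

\begin{proof}
The finite case follows from Theorems~\ref{thm:lower} and~\ref{thm:budget}.

Let $G$ be infinite. By a theorem of Balogh and Bollob\'as \cite{BB}, for every $K$ there are $K$ ordered contexts on which $G$ induces all singletons, or all complements of singletons, or all nonempty prefixes. In each case, these $K$ groups and $\one$ give a test with $f_j(x_i)=\sgn(i-j)/(3K)$ for $i\ne j$. With $u_i=i/K$, this is a $1/(3K^2)$-staircase. So $\sdim_\eps(G)\ge c\eps^{-1/2}$.

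Now let $G$ be hierarchical, so that $\VC(G)\le2$. Take an $\eps$-staircase of length $K\ge8$, and put $p_g:=\max_j|\alpha_{g,j}|$. For $i<k$ in the set $I$ of Lemma~\ref{lem:spacing},
\[
\sum_gp_g|g(x_k)-g(x_i)|\ge f_{i+1}(x_k)-f_{i+1}(x_i)\ge\eps K/16.
\]
Reorder the contexts indexed by $I$ so that every group is an interval, and sum this inequality over consecutive pairs. Each group separates at most two such pairs, so $(K/4-1)\eps K/16\le2$. Hence $K=O(\eps^{-1/2})$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Discussion and Open Problems}

Our learner is inefficient in two places: it enumerates grids, and the pilot tracks exponentially many constraints. We do not know whether the same sample bound can be reached in time polynomial in $|G|$ and $1/\eps$. We also do not know which logarithmic factors in Theorem~\ref{thm:upper} are needed.

Deterministic predictors attain the worst-case rate \cite{NR}, whereas randomization helps for calibrated multiaccuracy \cite{LNR}. Our lower bound covers both kinds of predictor, but our upper bound uses randomization. It is open whether some group family separates them.

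Theorem~\ref{thm:budget} does not give the exponent at $M=a\log_2(1/\eps)$ for constants $a>1/2$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, that exponent is determined by the length of the longest $\eps$-staircase in the Boolean cube with its coordinate groups and $\one$. Finally, Lemma~\ref{lem:response} relies on the residual $y-v$ being affine in a scalar outcome, so a characterization for quantiles or multiclass outcomes would need a further idea.

\end{document}
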